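\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Coordinate-wise AdaGrad under $(L_0,L_1)$-Smoothness:\\
The Learning Rate Enters the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $(L_0,L_1)$-smooth objectives, AdaGrad-Norm with a small constant learning rate finds a point with gradient norm below $\varepsilon$ in $\tilde{\mathcal O}(\varepsilon^{-4})$ iterations. \citet{wang2023} prove this and state, without proof, that a similar result holds for coordinate-wise AdaGrad. We show that no constant learning rate gives coordinate-wise AdaGrad this rate. For dimension $d\ge5$ and learning rate $\eta<1/(L_1\sqrt d)$, its worst-case iteration complexity is $\varepsilon^{-p+o(1)}$ with
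\[
4+2(d-4)\eta^2L_1^2\;\le\;p\;\le\;4+2d\eta^2L_1^2 .
\]
The lower bound uses bounded noise and one fixed objective, and it holds at all iterations simultaneously with probability arbitrarily close to one. The upper bound needs only bounded variance and follows from a discounted auxiliary function. Thus the exponent varies with the learning rate, and AdaGrad is polynomially slower than AdaGrad-Norm in the worst case however small the learning rate is.
\end{abstract}

\section{Introduction}
\label{sec:intro}

AdaGrad \citep{duchi2011,mcmahan2010} gives each coordinate its own step size. Starting from a point $\bw_1\in\R^d$ and a conditioner $\bnu_0=(\nu_0,\dots,\nu_0)$ with $\nu_0>0$, it uses stochastic gradients $g_t$ and a learning rate $\eta>0$ to compute
\begin{equation}
\label{eq:adagrad}
\nu_{t,i}=\nu_{t-1,i}+g_{t,i}^2,\qquad
w_{t+1,i}=w_{t,i}-\eta\frac{g_{t,i}}{\sqrt{\nu_{t,i}}},\qquad i\in[d].
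\end{equation}
AdaGrad-Norm keeps a single conditioner, which accumulates $\|g_t\|^2$. It is easier to analyze, and it often serves as a model for AdaGrad. For uniformly smooth objectives the model predicts the right rate: under bounded variance, both methods achieve $\min_{t\le T}\|\nabla f(\bw_t)\|^2=\mathcal O(\ln T/\sqrt T)$ \citep{wang2023}.

The $(L_0,L_1)$-smooth condition of \citet{zhang2020a} lets the curvature be as large as $L_0+L_1\|\nabla f\|$. Under this condition, \citet[Theorems 8 and 9]{wang2023} show that AdaGrad-Norm keeps its rate if $\eta L_1$ is below a threshold, and can diverge if $\eta L_1$ is large. After their Theorem 8 they assert that the positive result has a counterpart for AdaGrad. Later guarantees for AdaGrad at this rate either assume a coordinate-wise form of the smoothness condition \citep{liu2025} or restrict $\eta$ in terms of the horizon $T$ \citep{hong2024}. \textbf{Does a small constant learning rate suffice for AdaGrad?}

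The obstacle appears in the expansion of one step,
\begin{equation}
\label{eq:informal}
f(\bw_{t+1})-f(\bw_t)\;\lesssim\;
\underbrace{-\eta\sum_{i=1}^d\frac{\partial_if(\bw_t)\,g_{t,i}}{\sqrt{\nu_{t,i}}}}_{\text{First Order}}
\;+\;\underbrace{\frac{\eta^2}{2}\big(L_0+L_1\|\nabla f(\bw_t)\|\big)\sum_{i=1}^d\frac{g_{t,i}^2}{\nu_{t,i}}}_{\text{Second Order}} .
\end{equation}
With one conditioner, the descent and the noise are damped together. With $d$ conditioners, the gradient can lie in a coordinate whose conditioner is huge while the noise acts on coordinates whose conditioners are small. The gradient then raises the curvature but produces almost no descent.

\medskip\noindent\textbf{Contributions.} We show that this effect costs a power of $T$, and we determine the power up to a shift of the dimension by four.
\begin{itemize}
\item For every $\eta>0$, $d\ge5$ and $0<\gamma<\min\{1,(d-4)\eta^2L_1^2\}$, we construct an objective and an oracle with bounded noise such that, with high probability, $\|\nabla f(\bw_t)\|^2\ge c\,t^{-1/(2+\gamma)}$ for all $t$ (Theorem~\ref{thm:lower}). The answer to the question above is therefore negative.
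\item If $d\eta^2L_1^2<\gamma\le1$, then AdaGrad attains the rate $T^{-1/(2+\gamma)}$ on every instance with bounded variance (Theorem~\ref{thm:upper}). The condition on $\eta$ involves neither $T$ nor the initial point.
\item For $\eta<1/(L_1\sqrt d)$, the two results locate the exponent of the iteration complexity within $8/d$ of $4+2d\eta^2L_1^2$ (Corollary~\ref{cor:exponent}).
\end{itemize}

The closest lower bound is that of \citet{crawshaw2025}. For AdaGrad under the same smoothness condition and bounded noise, they prove a complexity of $\tilde\Omega(\Delta^2L_0^2\varepsilon^{-4})$, where $\Delta$ is the initial gap. Their bound concerns the factor in front of $\varepsilon^{-4}$, allows $\eta$ to be tuned to $\varepsilon$, and uses a dimension that grows as $\varepsilon\to0$. We fix the learning rate, the dimension and the objective, and obtain a larger exponent. To our knowledge, no exponent above $4$ was known for AdaGrad with a small learning rate in this setting.

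\medskip\noindent\textbf{Organization of this paper.} Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:motivation} explains where the exponent comes from. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} presents the lower bound, which is proved in Appendix~\ref{app:lower}. Section~\ref{sec:related} discusses other work.

\section{Preliminary}
\label{sec:prelim}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. Let $\E_t$ denote expectation conditional on $\mathcal F_t=\sigma(g_1,\dots,g_{t-1})$. Set
\[
G_t=\|\nabla f(\bw_t)\|,\qquad \cL(\bw)=L_0+L_1\|\nabla f(\bw)\|,\qquad \kappa=d\eta^2L_1^2 .
\]
Unnumbered constants $C,c>0$ may change from line to line.

\medskip\noindent\textbf{Assumptions.} The parameters $L_0,L_1,\sigma$ are positive.

\begin{assumption}[$(L_0,L_1)$-smooth condition]
\label{as:smooth}
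The function $f$ is differentiable, $f^*=\inf f>-\infty$, and for all $\bw,\bw'\in\R^d$,
\[
\|\nabla f(\bw')-\nabla f(\bw)\|\le \cL(\bw)\,\frac{e^{L_1\|\bw'-\bw\|}-1}{L_1}.
\]
\end{assumption}

\begin{assumption}[Bounded variance]
\label{as:noise}
For all $t$, $\E_tg_t=\nabla f(\bw_t)$ and $\E_t\|g_t-\nabla f(\bw_t)\|^2\le\sigma^2$.
\end{assumption}

For $f\in C^2$, the inequality in Assumption~\ref{as:smooth} is equivalent, by Gr\"onwall's lemma, to the original condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$; see \citet{vankov2025}. Assumption~\ref{as:noise} implies both the norm version and the coordinate-wise version of the affine variance condition of \citet{wang2023}, with $D_0=\sigma^2$ and $D_1=1$.

\begin{remark}
\label{rem:local}
Following \citet{zhang2020b}, the proofs of \citet{wang2023} use a local form of the condition: $\|\nabla f(\bw')-\nabla f(\bw)\|\le\cL(\bw)\|\bw'-\bw\|$ whenever $\|\bw'-\bw\|\le1/L_1$. Subdividing a segment shows that this form implies the inequality in Assumption~\ref{as:smooth}. Conversely, Assumption~\ref{as:smooth} with constants $(L_0\ln2,L_1\ln2)$ implies the local form, since $2^s-1\le s$ on $[0,1]$. Under the local form, our upper bound therefore holds unchanged, and our lower bound holds with $L_1\ln 2$ in place of $L_1$.
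\end{remark}

\section{Motivation of the exponent}
\label{sec:motivation}

This section is heuristic, and the proofs do not rely on it. Let $F$ be the current value of $f-f^*$. When $F$ is large, the gradient norm can be about $L_1F$ and the curvature about $L_1^2F$. Suppose that the gradient lies in a coordinate with a huge conditioner $V$, and that another coordinate $i$ receives pure noise. By \eqref{eq:informal}, a step can increase $\ln F$ by $\frac12\eta^2L_1^2g_{t,i}^2/\nu_{t,i}$, which is about $\frac12\eta^2L_1^2$ times the increase of $\ln\nu_{t,i}$. If nearly all conditioners grow to a level $K$ in this way, then $F$ grows to $K^{\kappa/2}$.

Each step gains about $F/K$ from the ``Second Order'' term and loses about $F^2/\sqrt V$ to the ``First Order'' term. So the growth stops at $K\approx\sqrt V/F$. After $T$ noisy steps we can have $V\approx T$. Keeping the gradient norm above $\varepsilon$ for that long uses up a function value of $\varepsilon^2\sqrt T$, so we need $F\approx\varepsilon^2\sqrt T$. Together these relations give
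\[
K\approx\varepsilon^{-2},\qquad F\approx\varepsilon^{-\kappa},\qquad T\approx\varepsilon^{-4-2\kappa}.
\]
Accordingly, the upper bound separates the coordinates at the level $K\approx\varepsilon^{-2}$. The lower bound builds a landscape that retains almost all of the ``Second Order'' gain, whatever the sign of the noise.

\section{A convergence analysis of AdaGrad with a constant learning rate}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Suppose that Assumptions~\ref{as:smooth} and \ref{as:noise} hold and that $\kappa<\gamma\le1$. Then for every $T\ge1$, AdaGrad satisfies
\[
\PP\Big(\min_{t\le T}\|\nabla f(\bw_t)\|^2\ge T^{-\frac1{2+\gamma}}\Big)\le C\,T^{-\frac{\gamma-\kappa}{8}},
\]
where $C$ depends only on $d,\eta,\nu_0,\sigma,L_0,L_1,\gamma$ and $f(\bw_1)-f^*$.
\end{theorem}

\begin{remark}
The proof uses a surrogate conditioner as in \citet{ward2020} and a stopping time as in \citet{faw2023} and \citet{li2023}. Errors are cancelled against an auxiliary function built from non-increasing step sizes, an idea taken from \citet{wang2023}. The new step is to absorb the curvature seen by the coordinates with small conditioners into a multiplicative discount.
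\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Put $\kappa'=\kappa+(\gamma-\kappa)/8$ and $\Lambda=\kappa'/(d\eta^2)>L_1^2$. Let $U=f-f^*+M$, where $M\ge1$ is a large constant. The step $\Delta_t=\bw_{t+1}-\bw_t$ has norm at most $\eta\sqrt d\le1/L_1$. Lemma~\ref{lem:log} in Appendix~\ref{app:prep} therefore gives $\cL\le\Lambda U$ and
\begin{equation}
\label{eq:logdescent}
\ln\frac{U(\bw_{t+1})}{U(\bw_t)}\le\frac{\langle\nabla f(\bw_t),\Delta_t\rangle}{U(\bw_t)}+\frac12\min\Big\{\Lambda,\frac{C(1+G_t)}{U(\bw_t)}\Big\}\|\Delta_t\|^2,
\end{equation}
with $C$ independent of $M$.

Fix a level $K\ge\nu_0$. Call coordinate $i$ \emph{young} at time $t$ if $\nu_{t-1,i}\le K$, and \emph{old} otherwise. For a fixed $t$, we abbreviate
\[
p_i=\partial_if(\bw_t),\qquad \tilde\nu_i=\nu_{t-1,i}+p_i^2,\qquad D=\sum_i\frac{p_i^2}{\sqrt{\tilde\nu_i}},\qquad e_i=\E_t\frac{g_{t,i}^2}{\nu_{t,i}}.
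\]
Finally, define $J_t=\sum_i\nu_{t,i}^{-1/2}$ and the discount $\rho_t=\exp\big(-\frac\Lambda2\sum_{i\text{ young}}\Delta_{t,i}^2\big)\le1$.

\medskip\noindent\textbf{Stage I: Discounting the young coordinates.}

\begin{lemma}
\label{lem:onestep}
There are constants $M,c_1,C_1>0$, independent of $K$ and $t$, such that
\[
\E_t[\rho_tU(\bw_{t+1})]\le U(\bw_t)-c_1D+C_1\E_t[J_{t-1}-J_t]+C_1(1+G_t)\sum_{i\text{ old}}e_i .
\]
\end{lemma}

\begin{proof}
Write $U=U(\bw_t)$ and
\[
X=\langle\nabla f(\bw_t),\Delta_t\rangle+\eta D
=-\eta\sum_i\frac{p_i(g_{t,i}-p_i)}{\sqrt{\tilde\nu_i}}+\eta\sum_ip_ig_{t,i}\Big(\frac1{\sqrt{\tilde\nu_i}}-\frac1{\sqrt{\nu_{t,i}}}\Big).
\]
The first sum has conditional mean zero. In the second we use $|\sqrt{\nu_{t,i}}-\sqrt{\tilde\nu_i}|\le|g_{t,i}-p_i|$. The Cauchy--Schwarz and Young inequalities give
\[
\E_tX\le\eta\sigma\sum_i\frac{|p_i|\sqrt{e_i}}{\sqrt{\tilde\nu_i}}
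\le\frac\eta4D+\eta\sigma^2\sum_i\frac{e_i}{\sqrt{\nu_{t-1,i}}}
\le\frac\eta4D+2\eta\sigma^2\,\E_t[J_{t-1}-J_t].
\]
The last step uses $\nu_{t-1,i}^{-1/2}-\nu_{t,i}^{-1/2}\ge g_{t,i}^2/(2\nu_{t,i}\sqrt{\nu_{t-1,i}})$. Since $|g_{t,i}|\le\sqrt{\nu_{t,i}}$, we also have $|X|\le2\eta\sum_i|p_i||g_{t,i}-p_i|/\sqrt{\tilde\nu_i}$, and hence $\E_tX^2\le4\eta^2\sigma^2D/\sqrt{\nu_0}$.

In \eqref{eq:logdescent}, use the first entry of the minimum for young coordinates and the second for old ones. With $Y=C(1+G_t)\sum_{i\text{ old}}\Delta_{t,i}^2$, this gives
\[
\rho_tU(\bw_{t+1})\le U\exp\Big(\frac{-\eta D+X+Y}{U}\Big).
\]
Because $L_1G_t\le\Lambda U$ and $D\le\sqrt d\,G_t$, each of $D$, $|X|$ and $Y$ is at most $CU$, with $C$ independent of $M$. Taylor's formula then yields
\[
\rho_tU(\bw_{t+1})\le e^{-\eta D/U}\big(U+X+CX^2/U\big)+CY .
\]
As $U\ge M$, we can fix $M$ so large that $C\,\E_tX^2/U\le\eta D/4$. Take the conditional expectation. The claim follows from
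\[
e^{-\eta D/U}(U+\eta D/2)\le Ue^{-\eta D/(2U)}\le U-c_1D,
\]
where the last inequality again uses $D\le CU$.
\end{proof}

\noindent\textbf{Stage II: Telescoping the old coordinates.}
Let $\varepsilon\in(0,1]$ and $K=B/\varepsilon^2$. Define
\[
V_t=t+\sum_i\nu_{t,i},\qquad
Q_t=C_2\Big(\frac1K+\sum_i\frac1{\max\{K,\nu_{t,i}\}}\Big),\qquad
R_t=U(\bw_t)+C_1J_{t-1}+\sqrt{V_{t-1}}\,Q_{t-1}.
\]

\begin{lemma}
\label{lem:aux}
There are constants $c_2\in(0,1]$, $C_2>0$ and $B\ge\nu_0$, independent of $\varepsilon$ and $t$, such that
\[
\E_t[\rho_tR_{t+1}]\le R_t+C_1\sum_ie_i\qquad\text{whenever }\ \varepsilon\le G_t\le c_2\sqrt K .
\]
\end{lemma}

\begin{proof}
Take $c_2=\min\{1,c_1/(12C_1)\}$, and note that $D\ge G_t^2/\sqrt{V_{t-1}+G_t^2}$. Let $i$ be old. Then $G_t^2\le K<\nu_{t-1,i}$, so $\tilde\nu_i\le2\nu_{t-1,i}$ and $G_t^2\le D\sqrt{2V_{t-1}}$. Moreover, $e_i\le(p_i^2+\sigma^2)/\nu_{t-1,i}$.

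If $|p_i|\ge\sigma$, then $G_te_i\le3c_2p_i^2/\sqrt{\tilde\nu_i}$. If $|p_i|<\sigma$, then
\[
e_i^2\le\frac{2\sigma^2e_i}{\nu_{t-1,i}}=2\sigma^2\,\E_t\Big[\frac1{\nu_{t-1,i}}-\frac1{\nu_{t,i}}\Big]
\quad\text{and}\quad
C_1G_te_i\le\frac{c_1}{4d}D+\frac{dC_1^2}{c_1}\sqrt{2V_{t-1}}\,e_i^2 .
\]
Every term of $Q_t$ is non-increasing in $t$. With $C_2=3dC_1^2\sigma^2/c_1$, we obtain
\begin{equation}
\label{eq:old}
C_1G_t\sum_{i\text{ old}}e_i\le\frac{c_1}2D+\sqrt{V_{t-1}}\;\E_t[Q_{t-1}-Q_t].
\end{equation}
Next, Jensen's inequality and $G_t\ge\varepsilon$ give
\[
\E_t\big[\sqrt{V_t}-\sqrt{V_{t-1}}\big]\le\frac{1+\sigma^2+G_t^2}{\sqrt{V_{t-1}+G_t^2}}\le\frac{2+\sigma^2}{\varepsilon^2}\,D .
\]
Since $Q_t\le C_2(d+1)\varepsilon^2/B$, a large enough $B$ ensures
\begin{equation}
\label{eq:V}
\E_t\big[(\sqrt{V_t}-\sqrt{V_{t-1}})Q_t\big]\le\frac{c_1}2D .
\end{equation}
Now use $\rho_tR_{t+1}\le\rho_tU(\bw_{t+1})+C_1J_t+\sqrt{V_t}Q_t$ together with Lemma~\ref{lem:onestep}, \eqref{eq:old} and \eqref{eq:V}.
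\end{proof}

\noindent\textbf{Stage III: Stopping.}
Let $W_t=\prod_{s<t}\rho_s\le 1$. For each $i$, the sum of $g_{s,i}^2/\nu_{s,i}$ over the times at which $i$ is young is at most $1+\ln(K/\nu_0)$. Hence, for all $t$,
\[
W_t\ge(eK/\nu_0)^{-\kappa'/2}\ge c\,\varepsilon^{\kappa'} .
\]
Let $\tau$ be the first $t\le T$ with $G_t<\varepsilon$ or $G_t>c_2\sqrt K$, and let $\tau=T+1$ if there is none. Multiply the inequality of Lemma~\ref{lem:aux} by the $\mathcal F_t$-measurable variable $W_t\mathbf 1_{t<\tau}$ and sum over $t$. This gives
\[
\E[W_\tau R_\tau]\le R_1+C_1\sum_i\E\ln\frac{\nu_{\tau-1,i}}{\nu_0}\le C\ln\frac{2T}\varepsilon ,
\]
where we used Jensen's inequality and $\E\nu_{\tau-1,i}\le\nu_0+T(K+\sigma^2)$.

Choose $\varepsilon^2=T^{-1/(2+\gamma)}$, and suppose that $\min_{t\le T}G_t\ge\varepsilon$. If $\tau\le T$, then $R_\tau\ge L_1G_\tau/\Lambda\ge c/\varepsilon$. If $\tau=T+1$, then $R_\tau\ge C_2\sqrt T/K\ge c\,\varepsilon^{-\gamma}$. In both cases $W_\tau R_\tau\ge c\,\varepsilon^{\kappa'-\gamma}$. By Markov's inequality, this event has probability at most
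\[
C\varepsilon^{\gamma-\kappa'}\ln(2T)\le C\,T^{-\frac{7}{48}(\gamma-\kappa)}\ln(2T)\le C\,T^{-\frac{\gamma-\kappa}8}.
\]
This proves the theorem. \hfill$\blacksquare$

\section{A lower bound for every learning rate}
\label{sec:lower}

The rate in Theorem~\ref{thm:upper} falls short of $T^{-1/2}$ for every $\eta>0$. The next theorem shows that AdaGrad does incur this loss.

\begin{theorem}
\label{thm:lower}
Let $d\ge5$, let $\eta,\nu_0,\sigma,L_0,L_1>0$ and $\delta\in(0,1)$, and let
\[
0<\gamma<\min\{1,(d-4)\eta^2L_1^2\}.
\]
There exist a lower-bounded $f\in C^\infty(\R^d)$ with $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$, an unbiased oracle with $\|g-\nabla f\|\le\sigma$ surely, a point $\bw_1$ and a constant $c>0$ such that AdaGrad satisfies
\[
\PP\Big(\|\nabla f(\bw_t)\|^2\ge c\,t^{-\frac1{2+\gamma}}\ \text{ for all }t\ge1\Big)\ge1-\delta .
\]
The distribution of the oracle's answer depends only on the query point.
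\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The coordinates are $(a,x,z,u,y)$ with $y\in\R^{d-4}$, and each has one task.
\begin{itemize}
\item The coordinate $x$ carries a large gradient, which permits a large curvature. Its conditioner is inflated beforehand, so that $x$ hardly moves.
\item Each $y_i$ is repeatedly placed at the bottom of a valley of nearly maximal curvature. The noise then kicks it up one of the two sides.
\item The coordinate $z$ moves deterministically and acts as a clock. As it advances, the valley is replaced by a new one whose bottom is at the height just reached.
\item The coordinate $u$ sends neighbouring values of $y_i$ into different lanes, so that their valleys do not interfere. This is what gives the sharp constant.
\item The coordinate $a$ descends a gentle slope, which keeps the gradient away from zero at all times. The height gained through $y$ pays for this descent.
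\end{itemize}

\begin{remark}
If $\eta<1/(64L_1)$, then AdaGrad-Norm has rate $\mathcal O(\ln T/\sqrt T)$ under Assumption~\ref{as:noise} and the local form of the smoothness condition \citep[Theorem 8]{wang2023}. By Theorem~\ref{thm:lower} and Remark~\ref{rem:local}, this class contains instances on which AdaGrad with the same learning rate is slower by a power of $T$. So their Theorem 8 does not extend to AdaGrad with the same rate, even under coordinate-wise affine variance and with a threshold that depends on $d,L_0,L_1,\sigma$ and $\nu_0$. This does not affect their numbered theorems.
\end{remark}

Let $\tau_\varepsilon=\min\{t:\|\nabla f(\bw_t)\|<\varepsilon\}$. For fixed $d,\eta,\nu_0,\sigma,L_0,L_1$, define the complexity exponent $p^*$ as the infimum of all $p$ such that $\lim_{\varepsilon\to0}\PP(\tau_\varepsilon\le\varepsilon^{-p})=1$ on every instance satisfying Assumptions~\ref{as:smooth} and \ref{as:noise}.

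\begin{corollary}
\label{cor:exponent}
If $d\ge5$ and $\eta<1/(L_1\sqrt d)$, then
\[
4+2(d-4)\eta^2L_1^2\le p^*\le4+2d\eta^2L_1^2 .
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $T=\lceil\varepsilon^{-4-2\gamma}\rceil$ and let $\gamma\downarrow\kappa$. For the lower bound, Theorem~\ref{thm:lower} gives $\tau_\varepsilon\ge(c/\varepsilon^2)^{2+\gamma}$ with probability at least $1/2$. Let $\gamma\uparrow(d-4)\eta^2L_1^2$.
\end{proof}

Some shift of the dimension is unavoidable in the lower bound, because AdaGrad and AdaGrad-Norm coincide when $d=1$.

\section{Related works}
\label{sec:related}

\textbf{Upper bounds for AdaGrad.} Rates of order $\tilde{\mathcal O}(T^{-1/2})$ for uniformly smooth objectives are proved, under various noise conditions, by \citet{ward2020}, \citet{faw2022}, \citet{wang2023} and \citet{attia2023}. Under $(L_0,L_1)$-smoothness, \citet{faw2023} and \citet{wang2023} treat AdaGrad-Norm. \citet{hong2024} treat AdaGrad with momentum under almost sure noise bounds, with a learning rate that depends on the horizon. Theorem~\ref{thm:lower} shows that a learning rate determined by $d,L_0,L_1,\sigma,\nu_0$ and $\delta$ alone cannot give their rate. \citet{liu2025} obtain $\tilde{\mathcal O}(T^{-1/2})$ with a constant learning rate when the curvature in each coordinate is controlled by that coordinate's own partial derivative. Their assumption excludes the coupling between $x$ and $y$ in our example. Table~\ref{tab:related} compares these results.

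\medskip\noindent\textbf{Lower bounds and counterexamples.} In high dimension, every first-order method needs $\Omega(\varepsilon^{-4})$ stochastic gradients \citep{arjevani2023}. Divergence for large learning rates under $(L_0,L_1)$-smoothness is shown by \citet{wang2023} and \citet{faw2023}. \citet{besancon2026} show it for AdaGrad on a convex objective. They also prove convergence in the deterministic convex case when $\eta$ is below a threshold that depends on the initial point. \citet{mazumder2026} use one rare shock to show that the complexity of AdaGrad depends polynomially on the failure probability, and \citet{liu2026} gives a lower bound under heavy-tailed noise. Our example uses neither rare events nor heavy tails. Directing noise at coordinates with small conditioners already appears in \citet{crawshaw2025}, who use a fresh coordinate at each step. Our landscape, which rises along a sequence of nearly critical points of $(z,u,y)$, is in the spirit of the example of \citet{whitney1935}.

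\section{Conclusion}

Under $(L_0,L_1)$-smoothness, the learning rate of AdaGrad determines the exponent of its worst-case complexity. For $\eta<1/(L_1\sqrt d)$ and $d\ge5$, this exponent exceeds $4$ and lies within $8/d$ of $4+2d\eta^2L_1^2$. The result is asymptotic in $\varepsilon$: our hard instance depends on $\eta$ and has a large initial gap. We have not determined the exact shift of the dimension, the behaviour for $\eta\ge1/(L_1\sqrt d)$, or the exponent when the variance grows with the gradient.

\appendix

\section{Table of results under the $(L_0,L_1)$-smooth condition}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Algorithm & Smoothness & Learning rate & Complexity\\
\midrule
\citet{wang2023} & AdaGrad-Norm & norm & constant & $\tilde{\mathcal O}(\varepsilon^{-4})$\\
\citet{faw2023} & AdaGrad-Norm & norm & constant & $\tilde{\mathcal O}(\varepsilon^{-4})$\\
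\citet{hong2024} & AdaGrad & norm & depends on $T$ & $\tilde{\mathcal O}(\varepsilon^{-4})$\\
\citet{liu2025} & AdaGrad & coordinate-wise & constant & $\tilde{\mathcal O}(\varepsilon^{-4})$\\
\citet{crawshaw2025} & AdaGrad & norm & any & $\tilde\Omega(\varepsilon^{-4})$\\
\midrule
Theorem~\ref{thm:upper} & AdaGrad & norm & constant & $\le\varepsilon^{-4-2\kappa-o(1)}$\\
Theorem~\ref{thm:lower} & AdaGrad & norm & constant & $\ge\varepsilon^{-4-2\kappa(1-4/d)+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Dependence on $\varepsilon$ under bounded noise. In the last two rows, $\kappa=d\eta^2L_1^2<1$, and $o(1)$ stands for an arbitrarily small positive constant.}
\label{tab:related}
\end{table}

\section{Preparations}
\label{app:prep}

Bounds on the gradient in terms of the function value are standard under generalized smoothness \citep{li2023,vankov2025}. We need one with the sharp leading constant.

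\begin{lemma}
\label{lem:log}
Suppose that Assumption~\ref{as:smooth} holds, and let $\Lambda>L_1^2$. There are $M_0$ and $C$, depending only on $L_0,L_1,\Lambda$, with the following property. For $M\ge M_0$, the function $U=f-f^*+M$ satisfies $\cL\le\Lambda U$, and for $\|\Delta\|\le1/L_1$,
\[
\ln\frac{U(\bw+\Delta)}{U(\bw)}\le\frac{\langle\nabla f(\bw),\Delta\rangle}{U(\bw)}+\frac12\min\Big\{\Lambda,\frac{C(1+\|\nabla f(\bw)\|)}{U(\bw)}\Big\}\|\Delta\|^2 .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{as:smooth} gives $\cL(\bw')\le e^{L_1\|\bw'-\bw\|}\cL(\bw)$ for all $\bw,\bw'$. Fix $\bw$ and put $h=\cL(\bw)$. Within distance $s$ of $\bw$, the gradient norm is at least $(he^{-L_1s}-L_0)/L_1$. This is positive for $s<s^*=L_1^{-1}\ln(h/L_0)$. The unit-speed gradient descent flow from $\bw$ therefore exists on $[0,s^*)$, and
\[
f(\bw)-f^*\ge\int_0^{s^*}\frac{he^{-L_1s}-L_0}{L_1}\,ds=\frac{h-L_0-L_0\ln(h/L_0)}{L_1^2}\ge\frac h\Lambda-M_0
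\]
for a suitable $M_0$. This proves $\cL\le\Lambda U$, and hence $\|\nabla\ln U\|\le\Lambda/L_1$.

The function $s\mapsto\ln U(\bw+s\Delta)$ has a Lipschitz derivative on $[0,1]$. Its second derivative is at most $(\cL/U)(\bw+s\Delta)\|\Delta\|^2$ almost everywhere. On this segment we have both $\cL/U\le\Lambda$ and $\cL/U\le e^{1+\Lambda/L_1^2}\cL(\bw)/U(\bw)$. Integrating twice gives the claim.
\end{proof}

The next observation follows directly from \eqref{eq:adagrad}. It lets us prescribe steps and then read off the gradients. If a coordinate has conditioner $\nu$ and $|\Delta|<\eta$, then the coordinate moves by $\Delta$ exactly when it receives the stochastic gradient
\begin{equation}
\label{eq:inverse}
g=-\frac{\Delta\sqrt{\nu'}}\eta,\qquad\text{where}\quad\nu'=\frac{\nu}{1-\Delta^2/\eta^2}.
\end{equation}
Its new conditioner is then $\nu'$.

\section{Proof of Theorem~\ref{thm:lower}}
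\label{app:lower}

We define a main landscape and a schedule for $(z,u,y)$. We then add small corrections which make AdaGrad follow the schedule exactly.

\subsection{Parameters and the clock}

\textbf{Normalization.} Let $n=d-4$ and $\bw=(a,x,z,u,y)$ with $y\in\R^n$. The change of variables $\bw\mapsto\alpha\bw$ maps AdaGrad to AdaGrad, and it replaces $(\eta,L_0,L_1,\sigma,\nu_0)$ by $(\alpha\eta,L_0/\alpha^2,L_1/\alpha,\sigma/\alpha,\nu_0/\alpha^2)$. Choose $\alpha<L_1$ with $\gamma<n\eta^2\alpha^2<1$. After this change of variables, we may assume that
\[
L_1>1,\qquad \gamma<\kappa_0:=n\eta^2<1 .
\]
In particular, $\eta<1$. Put $L'=(1+L_1)/2$.

\medskip\noindent\textbf{Conventions.} We first choose a small $\lambda\in(0,1)$ and then a large integer $k_0$. The constants $C,c$ and those in $\mathcal O(\cdot)$ depend only on $d,\eta,\nu_0,L_1,\gamma,\delta$, and never on $\lambda$ or $k_0$. All estimates are asserted for $k_0$ large enough in terms of $\lambda$. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$, in time and in space. We write $\nu^x,\nu^z,\dots$ for the conditioners of the named coordinates. Fix an even smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

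\medskip\noindent\textbf{Constants.} Set
\[
\beta=\frac1{1+\gamma},\qquad q=\frac1{2+2\beta}\in\Big(\frac14,\frac13\Big),\qquad\gamma'=\gamma\,\frac{2+\kappa_0}{2+\gamma}<\kappa_0 .
\]
Then $2q\beta=1/(2+\gamma)$ and $\frac12-q\beta=q$. For $k\ge k_0$, define
\[
\ell_k=2^{-k},\quad T_k=4^{(2+\kappa_0)k},\quad F_k=T_k^{q(1-\beta)}=2^{\gamma'k},\quad N_k=\lfloor\eta^24^k\ln4\rfloor,\quad\Gamma_k=\tfrac12nN_k\ell_k^2 .
\]
Note that $\Gamma_k<1$ and $\Gamma_k=\kappa_0\ln2-o(1)$.

\medskip\noindent\textbf{The clock.} We divide time into epochs $k=k_0,k_0+1,\dots$, and assign a clock step $r_t>0$ to each time $t$. Epoch $k$ has the following four phases, in this order.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Phase & Rest & Rise & Pump & Fall\\
\midrule
Number of steps & $2\lceil T_k\rceil$ & $(2k^3+2)k^5$ & $4k^4nN_k$ & $(2k^3+2)k^5$\\
Clock step $r_t$ & $T_k^{q-1}$ & $k^{-5}$ & $\ell_kk^{-3}$ & $k^{-5}$\\
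\bottomrule
\end{tabular}
\end{center}
Each phase is followed by a \emph{transition} of $k^2$ steps, in which $r_t$ interpolates geometrically between the clock steps of the two adjacent phases. Put $z_1=T_{k_0}^q$ and $z_{t+1}=z_t+r_t$. We identify each phase, transition and epoch with the interval of the $z$-axis that it covers.

In epoch $k$ we have $|\ln r_t|=\mathcal O(k)$, and the sum of $r_t^2$ over the epoch is $\mathcal O(k^{-2})$. The clock advances by $(2+o(1))T_k^q$ during Rest and by $\mathcal O(k2^k)=o(1)T_k^q$ during the remainder of the epoch. Therefore
\begin{equation}
\label{eq:clock}
\frac{r_{t+1}}{r_t}=1+o(1),\qquad\sum_{t\ge1}r_t^2=o(1),\qquad c\,t^q\le z_t\le z_{t+1}\le C\,T_k^q\quad\text{for $t$ in epoch $k$}.
\end{equation}

Let $g_t^z$ be the gradient that \eqref{eq:inverse} assigns to the sequence of steps $r_t$. By \eqref{eq:clock}, the conditioner stays below $2\nu_0$, and we have $|g_t^z|\le Cr_t$ and $|g_{t+1}^z-g_t^z|=o(1)r_t$. On $[z_t,z_{t+1}]$, let $\phi'$ interpolate between $g_t^z$ and $g_{t+1}^z$ by a rescaled copy of one fixed smooth monotone step that is constant near its endpoints. Interpolate in the same way between $0$ and $g_1^z$ on $[z_1-1,z_1]$, and put $\phi=0$ further to the left. Then $\phi$ is smooth, and
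\begin{equation}
\label{eq:phi}
\phi'(z_t)=g_t^z,\qquad|\phi'|+|\phi''|=o(1),\qquad|\phi|\le Cr_1+C\sum_tr_t^2<\infty .
\end{equation}

\subsection{The main landscape}

We use three fixed profiles.
\begin{itemize}
\item Let $S(x)=\int_{-\infty}^xe^{\varphi(s)}ds$, where $\varphi$ is smooth and $1$-Lipschitz, $\varphi(s)=s$ for $s\le2$, and $\varphi'(s)=-1$ for $s\ge3$. Then $S(x)=e^x$ for $x\le2$, the functions $S$ and $S'$ are positive and bounded, and $|S''|\le S'$.
\item Let $P$ be smooth and even, with $P(s+2)=-P(s)$, $P(0)=-\frac12$ and $|P''|\le L'$. To obtain it, extend $(s^2-1)/2$ from $[-1,1]$ by the rule $P(s+2)=-P(s)$. The extension has a $1$-Lipschitz derivative. Convolve it with a narrow even mollifier, and multiply by a constant close to $1$. Note that $P'(0)=0$ and $P(\pm1)=0$.
\item Let $b:\R\to[0,1]$ be smooth, zero outside $(1,3)$, and equal to $1$ near $2$. Put $\bar b(s)=b(s)$ for $s\le2$ and $\bar b(s)=1$ for $s\ge2$.
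\end{itemize}
Fix an epoch $k$, and write $\ell=\ell_k$.

\medskip\noindent\textbf{The amplitude.} Rise has length $2k^3+2$. Let $s$ be the signed distance from $z$ to its midpoint. For $|s|\le k^3$, put $A(z)=F_k/(1+e^{-s/k})$. On the two remaining unit intervals, blend this expression into the constants $0$ and $F_k$ with a fixed smooth step. On Fall, let $A$ be the mirror image of this profile. Let $A=F_k$ between Rise and Fall, and $A=0$ elsewhere in the epoch. On the blending intervals, $A'$ and $A''$ are $\mathcal O(F_ke^{-k^2})$. Hence, everywhere,
\begin{equation}
\label{eq:A}
0\le A\le F_k,\qquad|A'|\le A/k+o(1),\qquad|A''|\le|A'|/k+o(1).
\end{equation}

\noindent\textbf{The valleys.} Divide Pump into \emph{rounds} $j=0,\dots,nN_k-1$. Each round has $4k^4$ steps and length $4k\ell$. Round $j$ acts on $y_i$, where $i=1+(j\bmod n)$. Let $z^{(j)}$ be its left endpoint, and let $s=(z-z^{(j)})/(k\ell)\in[0,4]$. On this round, define
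\[
H(z,u,y)=\ell^2\left[\frac{j+\bar b(s)}2+b(s)\,\sin\Big(\frac{\pi u}{2k\ell}\Big)\,P\Big(\frac{y_i}\ell-\Big\lfloor\frac jn\Big\rfloor\Big)\right].
\]
Within the epoch, put $H=0$ before Pump and $H=\Gamma_k$ after it. The pieces join smoothly. We have $-C\ell^2\le H\le1$, $\|\nabla H\|\le C\ell$ and $|\partial_{y_i}^2H|\le L'$. All other second derivatives of $H$ are $\mathcal O(1/k)$.

Let $E_{k_0}=2F_{k_0}$ and $E_{k+1}=E_k+F_k(e^{\Gamma_k}-1)$. On epoch $k$, define
\[
f_0=\begin{cases}
E_k+A(z)\big(S(x+H)-1\big)&\text{up to the end of Pump},\\[2pt]
E_{k+1}+A(z)\big(S(x+\Gamma_k)-e^{\Gamma_k}\big)&\text{after Pump}.
\end{cases}
\]
For $z\le z_1$, put $f_0=E_{k_0}$; we count this region as part of epoch $k_0$. The two formulas agree on the transition after Pump, and $f_0=E_{k+1}$ on the last transition of the epoch. So $f_0$ is smooth.

\begin{lemma}
\label{lem:f0}
On epoch $k$ we have $f_0\ge cF_k$ and $\|\nabla^2f_0\|\le(L'+o(1))\|\nabla f_0\|+o(1)$.
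\end{lemma}

\begin{proof}
Both formulas give $f_0\ge E_k-F_k$. If $E_k\ge F_k$, then $E_{k+1}\ge e^{\Gamma_k}F_k\ge(1+c)F_{k+1}$, because $\gamma'<\kappa_0$. The first claim follows by induction.

For the second claim, note that $\partial_xf_0=AS'\ge|AS''|=|\partial_x^2f_0|$. Outside Pump, $H$ is locally constant, and the only other non-zero second derivatives satisfy, by \eqref{eq:A},
\[
|\partial_x\partial_zf_0|=|A'|S'\le\frac{\partial_xf_0}k+o(1),\qquad
|\partial_z^2f_0|=|A''|\,|S-e^H|\le\frac{|\partial_zf_0|}k+o(1).
\]
On Pump, with $\mathbf e_x$ the unit vector of the $x$-axis,
\[
\nabla^2f_0=F_kS''\,(\mathbf e_x+\nabla H)(\mathbf e_x+\nabla H)^\top+F_kS'\,\nabla^2H .
\]
Up to an error of norm $\mathcal O(F_kS'/k)$, this matrix is diagonal, with non-zero entries $F_kS''$ and $F_kS'\partial_{y_i}^2H$. Its norm is therefore at most $(L'+C/k)\,\partial_xf_0$.
\end{proof}

\subsection{The schedule}

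We now prescribe the motion of $(z,u,y)$. At time $t$ the clock is at $z_t$. The coordinates $u$ and $y$ start at $0$ and move only as described below. A \emph{kick} is a step of one coordinate $y_i$ with a deterministic length and a uniformly random sign. Conditioners are computed from \eqref{eq:inverse}.

\medskip\noindent\textbf{Warm-up.} At the start of the first Rest, each $y_i$ in turn receives kicks of length $2\ell_{k_0}$ until $\nu^{y_i}\ge\lambda^24^{k_0}$. This takes $\mathcal O(k_04^{k_0})<T_{k_0}$ steps. Afterwards, $\nu^{y_i}\le2\lambda^24^{k_0}$ and $y\in2\ell_{k_0}\Z^n$.

\medskip\noindent\textbf{One round.} Consider round $j$ of epoch $k$, acting on $y_i$. Put $m=k^4$ and $r=\ell k^{-3}$. The round starts with $u=0$, with $y\in\ell\Z^n$, and with $y_i=Y$, where $Y/\ell-\lfloor j/n\rfloor$ is even. Let $\omega=1$ if this integer is divisible by $4$, and $\omega=-1$ otherwise. Let $\nu$ be the value of $\nu^{y_i}$ at the start of the round. For $l>2m$, define
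\[
\theta_l=\frac{\eta\,\ell\hat F\,P'(1)\,b(l/m)}{\sqrt\nu},\qquad\text{where }\hat F=F_ke^{(j+1)\ell^2/2}.
\]
These numbers vanish for $l\ge3m$. After $l\in\{0,\dots,4m\}$ steps of the round, the position is
\begin{equation}
\label{eq:schedule}
z=z^{(j)}+lr,\quad u=\omega r\min\{l,m,4m-l\},\quad
y_i=\begin{cases}Y,&l\le2m,\\ Y+\zeta\big(\ell+\sum_{l'\ge l}\theta_{l'}\big),&l>2m.\end{cases}
\end{equation}
The step from $l=2m$ to $l=2m+1$ is a kick, and $\zeta\in\{\pm1\}$ is its sign. The terms $\theta_l$ account for the slight slide of $y_i$ back down the side of the valley.

The round ends with $u=0$ and $y_i=Y\pm\ell$, which is the parity that the next round on $y_i$ requires. The epoch ends with $y\in\ell_k\Z^n=2\ell_{k+1}\Z^n$, as the next epoch requires. All step lengths are deterministic, and so are the conditioners of $z$, $u$ and $y$.

\begin{lemma}
\label{lem:cond}
Let $\mu_k=k^4F_k2^{-k}/\lambda$. Along the schedule, $\nu^u\le2\nu_0$. In each round of epoch $k$,
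\[
\tfrac12\lambda^24^k\le\nu^{y_i}\le16\lambda^24^k,\qquad\sum_l|\theta_l|\le C\ell\mu_k,
\]
and $\ln\nu^{y_i}$ increases by $(1+\mathcal O(\mu_k))\ell^2/\eta^2$. Every kick corresponds under \eqref{eq:inverse} to a gradient of size at most $8\lambda/\eta$.
\end{lemma}

\begin{proof}
The steps of $u$ have length at most $r_t$, so the first claim follows from \eqref{eq:clock}. Since $\gamma'<1$, the numbers $\mu_k$ decay exponentially and $\sum_{k\ge k_0}\mu_k=o(1)$. Also, $\ell^2\le\mu_k$.

We argue by induction over the rounds. If $\nu\ge\frac12\lambda^24^k$, then $\sum_l|\theta_l|\le C\ell\mu_k$ by definition. The kick then has length $(1+\mathcal O(\mu_k))\ell$, and \eqref{eq:inverse} gives the stated increase of $\ln\nu^{y_i}$. Over the $N_k$ rounds acting on $y_i$, the increases add up to $\ln4+\mathcal O(\mu_k)$. Hence $\nu^{y_i}/(\lambda^24^k)$ lies in $[1-o(1),2+o(1)]$ at the start of each Pump and stays below $8+o(1)$ during it. This closes the induction. Every kick has length at most $2\ell$, so its gradient has size at most $2\ell\cdot4\lambda2^k/\eta$.
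\end{proof}

\subsection{Correcting the gradient along the schedule}

\textbf{Nodes and targets.} Let $t$ be a time in Pump, corresponding to $l\in\{0,\dots,4m-1\}$ in round $j$. Write $\bv=(z,u,y)$. The \emph{nodes} at time $t$ are all points $\bv^*$ of the form \eqref{eq:schedule}, for all admissible $Y$ and $\zeta$, with the other entries of $y$ in $\ell\Z$.

Distinct choices give nodes at distance at least $r$, where $\zeta$ counts as part of the choice only if $l>2m$. This is clear if $l\le2m$ or if the other entries of $y$ differ. Suppose that $l>2m$. If $Y+\zeta\ell\ne Y'+\zeta'\ell$, then the entries $y_i$ differ by at least $2\ell-C\ell\mu_k\ge r$. Otherwise $|Y-Y'|=2\ell$, so $\omega'=-\omega$ and the entries $u$ differ by at least $2r$.

A node therefore determines its next step, except for the sign of a kick. Its \emph{target} $g^*$ is the following vector. The $u$- and $y$-components are the gradients that \eqref{eq:inverse} assigns to the next step, except that the $y_i$-component is $0$ when $l=2m$. The $z$-component is $0$, because $\phi$ drives the clock.

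For a time $t$ in Rise or Fall, we instead write $\bv=z$. There is a single node $\bv^*=z_t$, with target $g^*=0$.

\begin{lemma}
\label{lem:correct}
Let $\varrho=k^{-5}$ on epoch $k$. There is a smooth function $f_1(x,z,u,y)$ with the following properties.
\begin{enumerate}
\item[(i)] At each node, $\partial_xf_1=0$. If also $|x|\le\varrho$, then $\nabla_{\bv}(f_0+f_1)=g^*$.
\item[(ii)] Near $z=z_t$, the function $f_1$ does not depend on $(u,y)$ if $t$ is in Rise or Fall, and it vanishes if $t$ is in Rest or a transition.
\item[(iii)] $|f_1|+\|\nabla f_1\|+\|\nabla^2f_1\|\le o(1)\,(1+\partial_xf_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a node $\bv^*$ at time $t$, define the mismatch $\bm(x)=g^*-\nabla_{\bv}f_0(x,\bv^*)$. We claim that, for $|x|\le2\varrho$,
\begin{equation}
\label{eq:mismatch}
\|\bm(x)\|+\varrho\|\bm'(x)\|+\varrho^2\|\bm''(x)\|\le h_tr_t,\qquad\text{where }h_t=CA(z_t)/k+o(1).
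\end{equation}
In Rise and Fall, we have $\bm(x)=-A'(z_t)e^H(e^x-1)$ and $r_t=\varrho$. So the claim follows from \eqref{eq:A}.

In Pump, we have $\nabla_{\bv}f_0=F_ke^{x+H}\nabla H$ for $|x|\le1$. Let $\bv^\circ$ be the point \eqref{eq:schedule} with the terms $\theta_{l'}$ omitted. We compute $\nabla H(\bv^\circ)$, where $s=l/m$. Unless $m<l<3m$, we have $b=b'=\bar b'=0$, so $\nabla H=0$. For $m<l<3m$ we have $u=\omega k\ell$. The sine then equals $\omega$, and $\partial_uH=0$. There are two cases.
\begin{itemize}
\item If $l\le2m$, then the factor $P$ equals $-\omega/2$ and its derivative is $0$. Also, $\bar b'=b'$. Hence $\partial_zH=0$ and $\partial_{y_i}H=0$.
\item If $l>2m$, then the factor $P$ equals $0$ and its derivative is $\omega\zeta P'(1)$. Also, $\bar b=1$. Hence $\partial_zH=0$, $\partial_{y_i}H=\zeta\ell\,b(l/m)P'(1)$ and $F_ke^H=\hat F$.
\end{itemize}
So $\nabla_{\bv}f_0(0,\bv^\circ)$ vanishes for $l\le2m$. For $l>2m$, its only non-zero component is the $y_i$-component, which is $\zeta\theta_l\sqrt\nu/\eta$.

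The $y_i$-component of the target is $0$ for $l\le2m$. For $l>2m$ it is $\zeta\theta_l\sqrt{\nu'}/\eta$, where $\nu'/\nu=1+\mathcal O(\ell^2)$ by Lemma~\ref{lem:cond}. The $u$-component of the target is $\mathcal O(r)$. Moreover, $\|\bv^*-\bv^\circ\|\le C\ell\mu_k$, and $\nabla_{\bv}f_0(0,\cdot)$ is $CF_k$-Lipschitz on Pump. Since $1/F_k$, $\ell$ and $\mu_k$ are exponentially small in $k$,
\[
\|\bm(0)\|\le C\big(r+F_k\ell^3+F_k\ell\mu_k\big)\le CF_k\ell\varrho .
\]
We also have $\|\bm'(x)\|=\|\bm''(x)\|\le CF_k\ell$ for $|x|\le1$. As $\ell\varrho=r/k^2$ and $A(z_t)=F_k$, this proves \eqref{eq:mismatch}.

Let $f_1$ be the sum, over all nodes, of the functions
\[
\chi\Big(\frac x\varrho\Big)\,\chi\Big(\frac{10\|\bv-\bv^*\|}{r_t}\Big)\,\big\langle\bm(x),\bv-\bv^*\big\rangle .
\]
Each term is supported where $\|\bv-\bv^*\|\le r_t/5$. Nodes at the same time are $r_t$-separated. Nodes at different times are separated in $z$, and $r_{t+1}/r_t=1+o(1)$. So the supports are disjoint and locally finite, and a term belonging to time $t$ vanishes near $z=z_{t'}$ for $t'\ne t$. This gives smoothness, (i) and (ii).

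By \eqref{eq:mismatch} and $r_t\le\varrho$, the derivatives of order $\iota\in\{0,1,2\}$ of one term are $\mathcal O(h_tr_t^{2-\iota})$. On its support we have $\partial_xf_0=A(z)e^{x+H}\ge A(z)/2$, and $A(z_t)\le2A(z)+o(1)$ by \eqref{eq:A}. Hence $h_t\le o(1)(1+\partial_xf_0)$ there, which proves (iii).
\end{proof}

\subsection{The slow coordinate}

For $p\in\R$, define a random rounding $\mathsf R(p)$ as follows. If $|p|\ge\lambda$, then $\mathsf R(p)=p$. Otherwise, $\mathsf R(p)=\pm\lambda$ with probabilities $\frac12(1\pm p/\lambda)$. Thus $\E\mathsf R(p)=p$, $|\mathsf R(p)|\ge\lambda$ and $|\mathsf R(p)-p|\le2\lambda$. Let
\[
\psi(a)=-\lambda\int_0^a(1+s^2)^{-\beta/2}ds,\qquad
\bar a_1=0,\qquad\bar a_{t+1}=\bar a_t-\eta\frac{\mathsf R(\psi'(\bar a_t))}{\sqrt{\nu_0+\lambda^2t}},
\]
with a fresh random seed at each step. Since $|\psi'|\le\lambda$, each rounded value has size exactly $\lambda$. So $\bar a_t$ is the trajectory of AdaGrad on $\psi$.

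\begin{lemma}
\label{lem:a}
There is a constant $C_0$, independent of $\lambda$ and $k_0$, such that the event $\mathcal E=\{|\bar a_t|\le C_0t^q\text{ for all }t\}$ has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The $t$-th increment has conditional mean in $[0,\eta t^{-1/2}(1+\bar a_t^2)^{-\beta/2}]$ and conditional variance at most $\eta^2/t$. Let $M_t$ be the martingale part of $\bar a_t$. Doob's inequality gives
\[
\PP\Big(\max_{s\le2^{j+1}}|M_s|>C'2^{jq}\Big)\le\frac{\eta^2(j+2)}{C'^2\,4^{jq}} .
\]
For large $C'$, the sum over $j\ge0$ is at most $\delta$. Outside these events, $\max_{s\le t}|M_s|\le C't^q$ for all $t$, and so $\bar a_t\ge-C't^q$. For the upper bound, consider the last time $s\le t$ with $\bar a_s\le t^q$. The drift at time $s$ is at most $\eta$. At each time $s'\in(s,t)$ it is at most $\eta t^{-q\beta}/\sqrt{s'}$. Therefore
\[
\bar a_t\le t^q+2C't^q+\eta+2\eta t^{1/2-q\beta}\le(1+2C'+3\eta)\,t^q. \qedhere
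\]
\end{proof}

The function $\psi$ is unbounded below, so we cut it off outside the region that the trajectory visits. Let $Z(z)=C_*(1+\ln(1+e^z))$. By \eqref{eq:clock}, we can choose $C_*\ge1$, independently of $\lambda$ and $k_0$, so that $Z(z_t)\ge C_0t^q$ for all $t$. Define
\[
\Psi(a,z)=\psi(a)\,\chi\big(a/Z(z)\big).
\]
On the support of $\Psi$ we have $|a|\le2Z$ and $|\psi(a)|\le C\lambda Z^{1-\beta}$. There, the first and second derivatives of $a/Z(z)$ are $\mathcal O(1/Z)$, and $\psi'$ and $\psi''$ are $\mathcal O(\lambda)$. Since $1\le Z\le CT_k^q$ on epoch $k$, we obtain
\begin{equation}
\label{eq:Psi}
\|\nabla\Psi\|+\|\nabla^2\Psi\|\le C\lambda,\qquad|\Psi|\le C\lambda F_k\quad\text{on epoch }k.
\end{equation}

\subsection{Completing the proof}

\textbf{The objective.} Let $\bw_1=(0,0,z_1,0,0)$ and
\[
f=f_0+f_1+\phi(z)+2\lambda\ln\cosh x+\Psi(a,z).
\]
On epoch $k$ we have $\partial_xf_0\le CF_k$. Lemmas~\ref{lem:f0} and \ref{lem:correct} and \eqref{eq:Psi} then give
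\[
f_0+f_1+\Psi\ge(c-o(1)-C\lambda)F_k\ge0
\]
for small $\lambda$. Since $\phi$ is bounded, $f$ is bounded below. By Lemma~\ref{lem:correct}, \eqref{eq:phi} and \eqref{eq:Psi}, the gradient and Hessian of $f-f_0$ have norm at most $C\lambda+o(1)(1+\|\nabla f_0\|)$. In particular, $\|\nabla f_0\|\le(1+o(1))\|\nabla f\|+C\lambda+o(1)$. Lemma~\ref{lem:f0} now yields
\[
\|\nabla^2f\|\le C\lambda+o(1)+(L'+o(1))\|\nabla f\|\le L_0+L_1\|\nabla f\|
\]
once $\lambda$ is small and $k_0$ is large.

\medskip\noindent\textbf{The oracle.} At a point $\bw$, the oracle returns $\nabla f(\bw)$ with the following changes, which use fresh independent randomness.
\begin{itemize}
\item The $a$-component is replaced by $\mathsf R(\partial_af)$.
\item If $z=z_t$ for a time $t$ in the first half of a Rest, the $x$-component is replaced by $\mathsf R(\partial_xf)$.
\item If $z=z_t$ and the schedule has a kick of $y_i$ at time $t$, then $\pm\varsigma_t$ is added to the $y_i$-component with equal probabilities. Here $\varsigma_t$ is the size of the gradient that \eqref{eq:inverse} assigns to the kick.
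\end{itemize}
The oracle is unbiased, and its distribution depends only on $\bw$. By Lemma~\ref{lem:cond}, its error is at most $4\lambda+8\lambda/\eta$. This is at most $\sigma$ for small $\lambda$.

\medskip\noindent\textbf{The trajectory.} Use the same seeds for the $a$-component of the oracle and for $\bar a_t$, and work on the event $\mathcal E$. We prove by induction on $t$ that
\begin{enumerate}
\item[(a)] $a_t=\bar a_t$, and $(z,u,y)$ follows the schedule;
\item[(b)] $|x_t|\le2$, and $|x_t|\le k^{-5}$ from the end of Rest to the end of epoch $k$.
\end{enumerate}

Suppose that both statements hold up to time $t$. Then $|a_t|\le Z(z_t)$, so $\partial_af=\psi'(a_t)$ and $\partial_z\Psi=0$ at $\bw_t$. If $t$ is in Pump, then $\nabla_{(z,u,y)}(f_0+f_1)$ equals the target, by (b) and Lemma~\ref{lem:correct}. At all other times this gradient vanishes. In Rise and Fall this again follows from Lemma~\ref{lem:correct}, and elsewhere it holds because $A'=0$, $\nabla H=0$ and $f_1$ vanishes locally. The term $\phi'(z_t)$ and the noise $\pm\varsigma_t$ supply the remaining gradients that \eqref{eq:inverse} requires. This proves (a) at time $t+1$.

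For (b), note that along the schedule $\partial_xf=A(z)S'(x+H)+2\lambda\tanh x$. During Rest we have $A=0$, so the $x$-component of the oracle has size at most $2\lambda$. Epoch $k$ has $\mathcal O(k^44^k)$ other steps, and in each of them this component has size at most $CF_k$. Hence $\nu^x\le CT_k$ throughout epoch $k$. We consider the three parts of the epoch.
\begin{itemize}
\item \emph{First half of Rest.} If $|x|\ge1$, then $|2\lambda\tanh x|>\lambda$, so the rounding is inactive and $x$ moves towards $0$. Every step is shorter than $\eta<1$, so $|x|\le2$ is preserved. Each step adds at least $\lambda^2$ to $\nu^x$. At the end of this part, $\nu^x\ge\lambda^2T_k$.
\item \emph{Second half of Rest.} The update is $x\mapsto x-2\eta\lambda\tanh(x)/\sqrt{\nu^x}$, with $\lambda^2T_k\le\nu^x\le CT_k$. For $|x|\le2$, it multiplies $x$ by a factor in $[0,1-c\lambda T_k^{-1/2}]$. At the end of Rest, $|x|\le2e^{-c\lambda\sqrt{T_k}}\le k^{-5}/2$.
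\item \emph{Remainder of the epoch.} The total displacement of $x$ is at most
\[
\frac{Ck^44^kF_k}{\lambda\sqrt{T_k}}=\frac C\lambda\,k^42^{-(\kappa_0-\gamma')k}\le\frac{k^{-5}}2 .
\]
\end{itemize}
This proves (b) at time $t+1$ and completes the induction.

Therefore, on $\mathcal E$ and for every $t\ge1$,
\[
\|\nabla f(\bw_t)\|^2\ge\psi'(\bar a_t)^2\ge\lambda^2\big(1+C_0^2t^{2q}\big)^{-\beta}\ge\frac{\lambda^2}{(1+C_0^2)^\beta}\;t^{-\frac1{2+\gamma}} .
\]
Since $\PP(\mathcal E)\ge1-\delta$, Theorem~\ref{thm:lower} follows. \hfill$\blacksquare$

\end{document}
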